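\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\TT}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{\textbf{A short proof of the estimation rates for linear parabolic SPDEs
in two space dimensions with unknown damping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear parabolic stochastic partial differential equation on the unit square,
observed at $N$ times and $m\asymp N$ sites, Tonaki, Kaino and Uchida showed that
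the damping parameter of the noise can be estimated at the rate $\sqrt{mN}$, and
four coefficient parameters at the rate $\sqrt{mN}/\log(N)$.
We give a short, self-contained proof of both results for both of their noise models.
A heat kernel formula reduces the bias and the variance of the realized quadratic
variations to the same elementary integral.
The proof also removes a lower bound assumed on the diffusivity, and removes the
logarithm from the rates of all the coefficients except the volatility.
\begin{center}
\textbf{Keywords and phrases}
\end{center}
Damping parameter, heat kernel, minimum contrast estimation,
realized quadratic variation, stochastic partial differential equations.
\end{abstract}

\section{Introduction}
Let $D=(0,1)^2$. Our subject is the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\dd X_t(y,z)
=\bigl\{\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z+\theta_0\bigr\}
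X_t(y,z)\,\dd t+\sigma\,\dd W_t^Q(y,z)
\end{equation}
on $[0,1]\times D$, with $X_t=0$ on $\pd D$.
The coefficients $\theta_0,\theta_1,\eta_1\in\mathbb R$ and $\theta_2,\sigma>0$ are
unknown. So is the damping parameter $\alpha\in(0,2)$, which governs the spatial
smoothness of the $Q$-Wiener process $W^Q$.

In one space dimension, Bibinger and Trabs \cite{BT} estimated the volatility from
temporal increments, and Hildebrandt and Trabs \cite{HT} built a minimum contrast
estimator from increments in both time and space.
Tonaki et al.\,\cite{TKUknown} carried the latter method over to \eqref{spde} with
known $\alpha$, using triple increments.
Bossert \cite{Bossert} estimated the damping parameter from temporal increments.
Tonaki et al.\,\cite{TKUdamp,TKU} then estimated it by comparing triple increments on
two grids. With $N$ times and $m\asymp N$ sites, the main results of \cite{TKU}
(Theorems 3.1, 4.1 and 4.3) give the rate $\sqrt{mN}$ for $\alpha$ and the rate
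$\sqrt{mN}/\log(N)$ for $(\theta_1,\eta_1,\theta_2,\sigma^2)$.
The proofs take the analytic work from \cite{TKUknown}: the expansion of the second
moments (Proposition 2.1 there), the covariance estimates for squared triple
increments (Lemma 4.11 there), and the asymptotics of the contrast function, its
gradient and its Hessian. The recent small noise version \cite{TKUsmall} also
draws on \cite{TKUknown}.

The purpose of this paper is to prove the main results of \cite{TKU} without any of
these inputs. Three observations make the proof short.
\begin{itemize}
\item[(i)]
One $m\times m$ matrix $S$ controls the triple increments. Its diagonal gives the
mean of their quadratic variation, and its operator norm bounds the variance.
No decay estimate for the correlation between two triple increments is needed.
\item[(ii)]
$S$ is a positive mixture of tensor products of differenced one-dimensional heat
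kernels. Its norm and the error in its diagonal are both bounded through
$\int_0^\infty t^{\alpha-1}(1+t)^{-2}\dd t$, which is finite exactly for
$0<\alpha<2$. No double Fourier series has to be approximated by an integral.
\item[(iii)]
The contrast function is a squared Euclidean distance. The inequality that defines
its minimizer gives the rate directly, with no separate proof of consistency.
\end{itemize}

The model and the estimators are those of \cite{TKU}, and the individual tools are
classical. Heat kernel computations of realized variations appear in Chong
\cite{Chong} and, with the method of images, in Acosta et al.\,\cite{AOT}.
The separation of a stationary term from a summable transient one is as in
\cite{BT,TKUknown}. Klein and Gin\'e \cite{KG} controlled Gaussian quadratic
variations by the largest eigenvalue of the covariance matrix.
We also use a sign change argument from total positivity (Karlin \cite{Karlin}) and
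the basic inequality of least squares (van de Geer \cite{vdG}).
That an unknown smoothness costs a logarithm in the scale parameter is familiar from
fractional Gaussian noise, see Brouste and Fukasawa \cite{BF}.

Section \ref{sec2} describes the model and the data.
Sections \ref{sec3} and \ref{sec4} state the theorems for the damping parameter and
for the coefficients, and Section \ref{sec5} proves them.
We do not revisit the further estimators of \cite{TKU} based on an approximate
coordinate process (Theorems 4.2 and 4.4 there).

\section{Preliminaries}\label{sec2}
Let $-A_\theta$ be the differential operator in \eqref{spde}. Put
$\kappa=\theta_1/\theta_2$, $\eta=\eta_1/\theta_2$ and
$\gamma=\theta_2(\kappa^2+\eta^2)/4-\theta_0$.
For $l=(l_1,l_2)$ with integers $l_1,l_2\ge1$, the function
\[
e_l(y,z)=e^{(1)}_{l_1}(y)e^{(2)}_{l_2}(z),\quad
e^{(1)}_n(y)=\sqrt2\,\ee^{-\kappa y/2}\sin(\pi ny),\quad
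e^{(2)}_n(z)=\sqrt2\,\ee^{-\eta z/2}\sin(\pi nz)
\]
is an eigenfunction of $A_\theta$ with eigenvalue
\[
\lambda_l=\nu_l+\gamma,\qquad \nu_l=\theta_2\pi^2(l_1^2+l_2^2).
\]
These functions form an orthonormal basis of
$L^2(D,\ee^{\kappa y+\eta z}\dd y\,\dd z)$, whose inner product and norm we denote by
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.
True values carry an asterisk, and $\lambda_{1,1}^*>0$ is assumed, as in \cite{TKU}.

The noise is $W_t^Q=\sum_l q_l^{1/2}e_lw_l(t)$ with independent standard Brownian
motions $w_l$. There are two choices of $q_l$.
\begin{itemize}
\item[(a)] \textit{$Q_1$-model.} $q_l=\lambda_l^{-\alpha}$.
\item[(b)] \textit{$Q_2$-model.} $q_l=(\pi^2(l_1^2+l_2^2)+\mu_0)^{-\alpha}$ with an
unknown $\mu_0>-2\pi^2$.
\end{itemize}
We treat them together by writing
\[
q_l=\chi\,(\nu_l+\gamma')^{-\alpha},\qquad
(\chi,\gamma')=
\begin{cases}
(1,\gamma)&\text{in the $Q_1$-model},\\
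(\theta_2^\alpha,\theta_2\mu_0)&\text{in the $Q_2$-model}.
\end{cases}
\]
The following condition is imposed in \cite{TKU} with an upper bound for $\alpha^*$
in place of $\alpha^*$.
\begin{description}
\item[{[A1]}] $X_0$ is non-random and $\|A_\theta^{(1+\alpha^*)/2}X_0\|<\infty$.
\end{description}
The mild solution is $X_t=\sum_lx_l(t)e_l$, where the $x_l$ are independent
Ornstein--Uhlenbeck processes with $x_l(0)=\langle X_0,e_l\rangle$ and
\begin{equation}\label{ou}
\EE[x_l(t)]=\ee^{-\lambda_lt}x_l(0),\qquad
\cov[x_l(t),x_l(t')]=\frac{\sigma^2q_l}{2\lambda_l}
\bigl(\ee^{-\lambda_l|t-t'|}-\ee^{-\lambda_l(t+t')}\bigr).
\end{equation}
We have $\sum_lq_l/\lambda_l<\infty$, and [A1] gives $\sum_l|x_l(0)|<\infty$ by the
Cauchy--Schwarz inequality. Hence the series for $X_t(y,z)$ converges in $L^2(\PP)$
at every point.

Fix $b\in(0,1/2)$. The estimators use the values
$X_{t_i}(\widetilde y_j,\widetilde z_k)$ for $0\le i\le N$ and $0\le j,k\le m_1$, where
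\[
t_i=i\Delta,\quad \widetilde y_j=b+j\delta,\quad \widetilde z_k=b+k\delta,\qquad
\Delta=\frac1N,\quad \delta=\frac{1-2b}{m_1}.
\]
Put $m=m_1^2$, $\overline y_j=\widetilde y_j-\delta/2$ and
$\overline z_k=\widetilde z_k-\delta/2$.
All limits are taken as $m,N\to\infty$ with $m=\OO(N)$ and $N=\OO(m)$.
Thus $r=\delta/\sqrt\Delta$ stays in a compact subset of $(0,\infty)$; it need not be
constant. For a function $g$ on $D$, let
\[
D_{j,k}g=g(\widetilde y_j,\widetilde z_k)-g(\widetilde y_{j-1},\widetilde z_k)
-g(\widetilde y_j,\widetilde z_{k-1})+g(\widetilde y_{j-1},\widetilde z_{k-1}),
\qquad 1\le j,k\le m_1.
\]
The triple increments with time lag $p\in\{1,2\}$ are
\[
T^{(p)}_{i,j,k}=D_{j,k}(X_{t_{i-1+p}}-X_{t_{i-1}}),\qquad 1\le i\le N+1-p.
\]
In \cite{TKU} they are called $T_{i,j,k}X$ and $\widetilde T_{i,j,k}X$.
Sums over $i,j,k$ always run over the ranges above.

\section{Estimation of the damping parameter $\alpha$}\label{sec3}
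Let $m_1$ be even and let $N$ be a multiple of $4$. Put
\[
V=\frac1{mN}\sum_{i,j,k}\bigl(T^{(1)}_{i,j,k}\bigr)^2,
\]
and let $V'$ be the same statistic with $(m_1,N)$ replaced by $(m_1/2,N/4)$.
The coarse grid has steps $2\delta$ and $4\Delta$, and therefore the same ratio $r$.
The estimator of \cite{TKUdamp,TKU} is
\[
\widehat\alpha=\frac{\log(V'/V)}{\log(4)}.
\]

\begin{thm}[Theorem 3.1 of \cite{TKU}]\label{th3}
Let $\alpha^*\in(0,2)$ and assume \textup{[A1]}. In both models,
\[
\sqrt{mN}(\widehat\alpha-\alpha^*)=\OO_\PP(1).
\]
\end{thm}

\section{Estimation of the coefficient parameters}\label{sec4}
Let $\vartheta=(\kappa,\eta,\theta_2,\sigma^2)$ range over a compact convex set
$\Xi\subset\mathbb R^2\times(0,\infty)^2$ that has $\vartheta^*$ as an interior point.
With the Bessel function $J_0$, put
\begin{equation}\label{psi}
\psi_{r,\alpha}(\theta_2)=\frac2{\pi\theta_2}\int_0^\infty
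\frac{1-\ee^{-x^2}}{x^{1+2\alpha}}
\biggl\{J_0\Bigl(\frac{\sqrt2rx}{\sqrt{\theta_2}}\Bigr)
-2J_0\Bigl(\frac{rx}{\sqrt{\theta_2}}\Bigr)+1\biggr\}\dd x.
\end{equation}
For $p=1,2$, define
\[
Y^{(p)}_{j,k}(\alpha)=\frac1{N(p\Delta)^\alpha}\sum_i\bigl(T^{(p)}_{i,j,k}\bigr)^2,
\qquad
f^{(p)}_{j,k}(\vartheta,\alpha)
=\chi\sigma^2\ee^{-\kappa\overline y_j-\eta\overline z_k}
\psi_{r/\sqrt p,\alpha}(\theta_2),
\]
where $\chi$ is $1$ or $\theta_2^\alpha$ according to the model.
The estimator
$\widehat\vartheta=(\widehat\kappa,\widehat\eta,\widehat\theta_2,\widehat\sigma^2)$
of \cite{TKU} is a measurable minimizer over $\Xi$ of
\[
\mathcal K(\vartheta)=\frac1m\sum_{p=1}^2\sum_{j,k}
\bigl\{Y^{(p)}_{j,k}(\widehat\alpha)-f^{(p)}_{j,k}(\vartheta,\widehat\alpha)\bigr\}^2.
\]
It may be defined arbitrarily on $\{\widehat\alpha\notin(0,2)\}$, an event whose
probability tends to zero.

\begin{thm}\label{th4}
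Under the assumptions of Theorem \ref{th3}, in both models,
\[
\frac{\sqrt{mN}}{\log(N)}(\widehat\vartheta-\vartheta^*)=\OO_\PP(1).
\]
More precisely, $\sqrt{mN}(\widehat\vartheta-\vartheta^\circ)=\OO_\PP(1)$ for
$\vartheta^\circ=\bigl(\kappa^*,\eta^*,\theta_2^*,
N^{\widehat\alpha-\alpha^*}(\sigma^*)^2\bigr)$.
\end{thm}

\begin{rmk}
\ 
\begin{itemize}
\item[(i)]
The first assertion is Theorems 4.1 and 4.3 of \cite{TKU}. Those theorems require
$\theta_2>-r^2/(8\log(\sqrt2-1))$ on $\Xi$, which is not needed here.
\item[(ii)]
By the second assertion, $\widehat\theta_2$,
$\widehat\theta_1=\widehat\kappa\widehat\theta_2$ and
$\widehat\eta_1=\widehat\eta\widehat\theta_2$ keep the rate $\sqrt{mN}$ that
\cite{TKUknown} obtained for known $\alpha$.
\end{itemize}
\end{rmk}

\section{Proofs}\label{sec5}
The following conventions are used throughout.
\begin{enumerate}
\item
$A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$.
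Constants, also in $\OO(\cdot)$, depend only on the true parameters, $X_0$, $b$, $\Xi$
and the range of $r$. In particular, $\delta^2\asymp\Delta\asymp1/m$ and
$\sqrt{mN}\asymp N$.
\item
For vectors in $\mathbb R^m$ or $\mathbb R^{2m}$, we put
$\langle a,a'\rangle_m=a^\TT a'/m$ and $|a|_m^2=\langle a,a\rangle_m$.
\item
$\|\cdot\|_\op$ is the Euclidean operator norm. For a symmetric matrix it is at most
the largest absolute row sum.
\end{enumerate}

We first rewrite \eqref{psi}. For $\tau>0$, let
\begin{equation}\label{omega}
\omega_\tau(s)=\frac1{\Gamma(\alpha)}\int_0^{s\land\tau}(s-u)^{\alpha-1}\dd u
=\frac{s^\alpha-(s-\tau)_+^\alpha}{\Gamma(1+\alpha)},\qquad s>0.
\end{equation}
This convolution has Laplace transform $x^{-1-\alpha}(1-\ee^{-\tau x})$. It satisfies
$\omega_\tau(\tau t)=\tau^\alpha\omega_1(t)$ and $\omega_1(t)\asymp t^\alpha/(1+t)$.
In \eqref{psi}, substitute
$x^{-1-2\alpha}(1-\ee^{-x^2})=x\int_0^\infty\omega_1(s)\ee^{-sx^2}\dd s$ and apply
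Weber's formula \cite[Section 13.3]{Watson},
\[
\int_0^\infty x\,\ee^{-sx^2}J_0(ax)\,\dd x=\frac1{2s}\ee^{-a^2/(4s)},
\qquad s>0,\ a\ge0.
\]
Fubini's theorem applies because the braces in \eqref{psi} are $\OO(x^2\land1)$. We get
\begin{equation}\label{F}
\psi_{r,\alpha}(\theta_2)=\frac1{\pi\theta_2}F_\alpha\Bigl(\frac{r^2}{4\theta_2}\Bigr),
\qquad
F_\alpha(u)=\int_0^\infty\omega_1(s)\,(1-\ee^{-u/s})^2\,\frac{\dd s}s.
\end{equation}
Thus $\psi$ is positive. It is also smooth in
$(r,\theta_2,\alpha)\in(0,\infty)^2\times(0,2)$ by dominated convergence:
derivatives in $u$ preserve the bound $(1-\ee^{-u/s})^2\lesssim1\land s^{-2}$ locally
uniformly in $u$, and derivatives in $\alpha$ only add logarithmic factors.

\subsection{Moments of the realized quadratic variations}
Both theorems follow from one estimate for the vectors
$\xi^{(p)}=Y^{(p)}(\alpha^*)-f^{(p)}(\vartheta^*,\alpha^*)\in\mathbb R^m$.

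\begin{prop}\label{prop}
Assume \textup{[A1]}. For $p=1,2$ and every non-random $a\in\mathbb R^m$,
\[
\EE\bigl[\langle a,\xi^{(p)}\rangle_m^2\bigr]\lesssim N^{-2}|a|_m^2.
\]
\end{prop}

\begin{proof}
We fix $p$, put $\tau=p\Delta$, and drop the asterisks and the superscript $(p)$. Let
\[
\rho_l=\ee^{-\lambda_l\Delta},\qquad
v_l=\frac{\sigma^2q_l}{\lambda_l}(1-\rho_l^p),\qquad
d_l=(D_{j,k}e_l)_{j,k}\in\mathbb R^m,\qquad
S=\sum_lv_l\,d_ld_l^\TT.
\]
The series converges absolutely, since $\sum_lv_l<\infty$ and the $e_l$ are uniformly
bounded. Write $S_{j,k}$ for the diagonal entry of $S$ at $(j,k)$, and $\Sigma$ for the
covariance matrix of the Gaussian vector $T=(T_{i,j,k})$.

\medskip
\textbf{Step 1:} We remove the time variable by showing that
\begin{equation}\label{time}
\sum_i\EE[T_{i,j,k}^2]=(N+\OO(1))S_{j,k},\qquad \|\Sigma\|_\op\le10\|S\|_\op.
\end{equation}
By \eqref{ou},
\[
\VV[T_{i,j,k}]=S_{j,k}-\frac12R_{i,j,k},\qquad
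R_{i,j,k}=\sum_lv_l(1-\rho_l^p)\rho_l^{2(i-1)}(D_{j,k}e_l)^2.
\]
The Cauchy--Schwarz inequality, $q_l\asymp\lambda_l^{-\alpha}$ and [A1] give
\[
\EE[T_{i,j,k}]^2
=\Bigl(\sum_lx_l(0)(1-\rho_l^p)\rho_l^{i-1}D_{j,k}e_l\Bigr)^2
\le R_{i,j,k}\sum_l\frac{\lambda_lx_l(0)^2}{\sigma^2q_l}\lesssim R_{i,j,k}.
\]
As $1-\rho_l^p\le1-\rho_l^2$, summing the geometric series yields
$\sum_iR_{i,j,k}\le S_{j,k}$. This proves the first claim.

Let $C_l$ be the covariance matrix of $(x_l(t_{i-1+p})-x_l(t_{i-1}))_i$.
For $p=1$, its diagonal entries are at most $v_l$, and by \eqref{ou} its other entries are
\[
-\frac{v_l}2(1-\rho_l)\bigl(\rho_l^{|i-i'|-1}+\rho_l^{i+i'-2}\bigr),\qquad i\ne i'.
\]
The absolute row sums are thus at most $5v_l/2$.
The increments with lag $2$ arise by adding neighbouring increments with lag $1$.
This is a linear map of norm at most $2$, and $v_l$ increases with $p$.
Hence $\|C_l\|_\op\le10v_l$ for both values of $p$.
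By independence, in the order of positive semidefinite matrices,
\[
\Sigma=\sum_lC_l\otimes d_ld_l^\TT\le10\,I\otimes S.
\]

\textbf{Step 2:} We estimate the heat kernel in one dimension. Let
$\phi_s(x)=(4\pi\theta_2s)^{-1/2}\ee^{-x^2/(4\theta_2s)}$ and
\begin{equation}\label{h}
h(s)=2\phi_s(0)-2\phi_s(\delta)
=\frac{1-\ee^{-\delta^2/(4\theta_2s)}}{\sqrt{\pi\theta_2s}}
\asymp\frac{\Delta}{\sqrt s\,(s+\Delta)},\qquad s>0.
\end{equation}
The method of images, that is, Poisson summation for $\phi_s$, gives
\begin{align}
P_s(y,y')&:=\sum_{n\ge1}\ee^{-\theta_2\pi^2n^2s}e^{(1)}_n(y)e^{(1)}_n(y')\notag\\
&=\ee^{-\kappa(y+y')/2}\sum_{n\in\mathbb Z}
\bigl\{\phi_s(y-y'+2n)-\phi_s(y+y'+2n)\bigr\}.\label{images}
\end{align}
Define the symmetric $m_1\times m_1$ matrix
\[
H^{(1)}_s(j,j')=\int_{\widetilde y_{j-1}}^{\widetilde y_j}
\int_{\widetilde y_{j'-1}}^{\widetilde y_{j'}}\pd_y\pd_{y'}P_s(y,y')\,\dd y'\,\dd y.
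\]
We claim that, uniformly in $0<s\le1$ and $j$,
\begin{equation}\label{H}
\|H^{(1)}_s\|_\op^2\lesssim h(s)^2\,\frac{s+\Delta}\Delta,\qquad
H^{(1)}_s(j,j)=\ee^{-\kappa\overline y_j}h(s)\bigl(1+\OO(s+\Delta)\bigr).
\end{equation}
The $n$th derivative of $\phi_s$ has $L^1(\mathbb R)$-norm proportional to $s^{-n/2}$.
So \eqref{images} gives, uniformly in $y\in[0,1]$,
\[
\int_0^1|\pd_{y'}P_s(y,y')|\,\dd y'\lesssim s^{-1/2},\qquad
\int_0^1|\pd_y\pd_{y'}P_s(y,y')|\,\dd y'\lesssim s^{-1}.
\]
By the second bound, the absolute row sums of $H_s^{(1)}$ are $\OO(\delta/s)$.
By the first, applied after carrying out the integral over $y$, they are also
$\OO(s^{-1/2})$. Hence $\|H^{(1)}_s\|_\op^2\lesssim\Delta/(s(s+\Delta))$, which is the
first claim by \eqref{h}.

For $y,y'\in[b,1-b]$, every argument of $\phi_s$ in \eqref{images} other than $y-y'$
has modulus at least $2b$. By Gaussian decay, the sum of the corresponding terms has
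a mixed derivative that is bounded uniformly in $s\le1$. It therefore contributes
$\OO(\delta^2)$ to $H^{(1)}_s(j,j)$. The remaining term contributes exactly
\[
\ee^{-\kappa\overline y_j}\bigl\{2\cosh(\kappa\delta/2)\phi_s(0)-2\phi_s(\delta)\bigr\}
=\ee^{-\kappa\overline y_j}h(s)+\OO(\delta^2s^{-1/2}).
\]
Since $\delta^2\le\delta^2s^{-1/2}\asymp h(s)(s+\Delta)$, the second claim follows.
The matrix $H_s^{(2)}$ built from the $e_n^{(2)}$ satisfies \eqref{H} with
$\eta\overline z_k$ in place of $\kappa\overline y_j$.

\medskip
\textbf{Step 3:} We prove that
\begin{equation}\label{S}
\|S\|_\op\lesssim\Delta^\alpha,\qquad
S_{j,k}=\tau^\alpha f_{j,k}(\vartheta,\alpha)+\OO(\Delta^{1+\alpha}).
\end{equation}
Let $\widetilde\omega_\tau(s)$ be the integral in \eqref{omega} with the factor
$\ee^{-\gamma u-\gamma'(s-u)}$ inserted. It is positive, and
$\widetilde\omega_\tau(s)=\omega_\tau(s)(1+\OO(s))$ for $s\le1$.
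The product rule for Laplace transforms gives
\[
v_l=\chi\sigma^2(\nu_l+\gamma')^{-\alpha}\int_0^\tau\ee^{-(\nu_l+\gamma)u}\dd u
=\chi\sigma^2\int_0^\infty\widetilde\omega_\tau(s)\ee^{-\nu_ls}\dd s.
\]
Both $\ee^{-\nu_ls}$ and $d_l$ factorize over $l_1$ and $l_2$, so that
$\sum_l\ee^{-\nu_ls}d_ld_l^\TT=H^{(1)}_s\otimes H^{(2)}_s$. Therefore
\begin{equation}\label{mix}
S=\chi\sigma^2\int_0^\infty\widetilde\omega_\tau(s)\,H^{(1)}_s\otimes H^{(2)}_s\,\dd s.
\end{equation}
The entries of $d_l$ are $\OO(l_1l_2\delta^2)$, so those of
$H^{(1)}_s\otimes H^{(2)}_s$ are $\OO(\delta^4\ee^{-\nu_{1,1}s})$ for $s\ge1$.
This range of $s$ thus contributes $\OO(\delta^4v_{1,1})=\OO(\Delta^3)$ to each entry
of $S$, and $\OO(m\Delta^3)=\OO(\Delta^2)$ to its norm.

The range $s\le1$ is governed by a single integral. By \eqref{h} and the substitution
$s=\tau t$,
\[
\mathcal I:=\int_0^\infty\omega_\tau(s)h(s)^2(s+\Delta)\,\dd s
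\asymp\Delta^{1+\alpha}\int_0^\infty\frac{t^{\alpha-1}}{(1+t)^2}\,\dd t
\lesssim\Delta^{1+\alpha},
\]
because $0<\alpha<2$. Inserting \eqref{H} in \eqref{mix}, we find
\[
\|S\|_\op\lesssim\frac{\mathcal I}\Delta+\Delta^2,\qquad
S_{j,k}=\chi\sigma^2\ee^{-\kappa\overline y_j-\eta\overline z_k}
\int_0^1\omega_\tau(s)h(s)^2\,\dd s+\OO(\mathcal I+\Delta^3).
\]
Extending the last integral to $(0,\infty)$ adds at most $\mathcal I$.
By the same substitution and \eqref{F}, the extended integral equals
$\tau^\alpha\psi_{r/\sqrt p,\alpha}(\theta_2)$. This proves \eqref{S}.

\medskip
\textbf{Step 4:} By \eqref{time} and \eqref{S}, $\EE[\xi_{j,k}]=\OO(1/N)$ uniformly in
$j,k$. Hence $|\EE[\langle a,\xi\rangle_m]|\lesssim|a|_m/N$.
For the variance, let $B$ be the diagonal matrix with entry $a_{j,k}$ at $(i,j,k)$, so that
$\langle a,Y(\alpha)\rangle_m=T^\TT BT/(mN\tau^\alpha)$.
With $\mu=\EE[T]$, the formula for the variance of a Gaussian quadratic form gives
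\[
\VV[T^\TT BT]=2\,\mathrm{tr}(B\Sigma B\Sigma)+4\mu^\TT B\Sigma B\mu
\le4\|\Sigma\|_\op\,\EE\bigl[|BT|^2\bigr]
\lesssim\Delta^\alpha\cdot mN\Delta^\alpha|a|_m^2,
\]
again by \eqref{time} and \eqref{S}. Thus
$\VV[\langle a,\xi\rangle_m]\lesssim|a|_m^2/(mN)\asymp|a|_m^2/N^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}
Let $\bar g$ be the mean value of
$\chi\sigma^2\ee^{-\kappa y-\eta z}\psi_{r,\alpha}(\theta_2)$ over $[b,1-b]^2$ at the
true parameters. It is the same for the two grids, and it is bounded away from zero.
Apply Proposition \ref{prop} on each grid with $p=1$ and $a=(1,\dots,1)^\TT$.
Since the midpoint rule has error $\OO(\delta^2)=\OO(1/N)$,
\[
\Delta^{-\alpha^*}V=\bar g+\OO_\PP(1/N),\qquad
(4\Delta)^{-\alpha^*}V'=\bar g+\OO_\PP(1/N).
\]
So $V'/V=4^{\alpha^*}(1+\OO_\PP(1/N))$, and taking logarithms gives
$\widehat\alpha-\alpha^*=\OO_\PP(1/N)$. \qed

\subsection{Proof of Theorem \ref{th4}}
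We stack the two lags into vectors $Y(\alpha)$, $f(\vartheta,\alpha)$ and $\xi$ in
$\mathbb R^{2m}$. Then
$\mathcal K(\vartheta)=|Y(\widehat\alpha)-f(\vartheta,\widehat\alpha)|_m^2$.
Fix a compact neighbourhood $\mathcal A\subset(0,2)$ of $\alpha^*$.
On $\Xi\times\mathcal A$, the entries of $f$ are bounded away from zero, and they and
their derivatives of order at most two are bounded, uniformly in $m$ and $N$.

\medskip
\textbf{Step 1:} We show that the two lags identify $\theta_2$. Precisely, for every
$\alpha\in(0,2)$, the function $F=F_\alpha$ in \eqref{F} satisfies
\begin{equation}\label{ident}
\frac{\dd}{\dd u}\log\frac{F(u/2)}{F(u)}>0,\qquad u>0.
\end{equation}
Fix $u$ and put $c=uF'(u)/F(u)>0$. We must show that $(u/2)F'(u/2)>cF(u/2)$.
Integrating \eqref{F} by parts, with vanishing boundary terms, gives
$F(u)=\int_0^\infty G(s)L(u/s)s^{-2}\dd s$, where
\[
G(s)=\frac{s^{1+\alpha}-(s-1)_+^{1+\alpha}}{\Gamma(2+\alpha)},\qquad
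L(x)=\bigl(x(1-\ee^{-x})^2\bigr)'=\ee^{-2x}(\ee^x-1)(\ee^x-1+2x).
\]
Put $g(x)=xL'(x)-cL(x)$ and $U(s)=G(s/2)/G(s)$. Then
\begin{align}
0=uF'(u)-cF(u)&=\int_0^\infty G(s)g(u/s)\,\frac{\dd s}{s^2},\label{zero}\\
\frac u2F'\Bigl(\frac u2\Bigr)-cF\Bigl(\frac u2\Bigr)
&=2\int_0^\infty U(s)G(s)g(u/s)\,\frac{\dd s}{s^2}.\label{half}
\end{align}
From $L'(x)=2\ee^{-2x}\{(2-x)\ee^x+2x-2\}$ we obtain
\[
\frac{\ee^{2x}g(x)}{x^2}
=6-2\sum_{n\ge3}\frac{n-2}{n!}x^{n-1}
-c\,\frac{\ee^x-1}x\Bigl(\frac{\ee^x-1}x+2\Bigr),
\]
which is strictly decreasing on $(0,\infty)$. By \eqref{zero}, $g$ takes both signs.
So there is $s_0>0$ such that $g(u/s)$ has the sign of $s-s_0$.

Next, with $t=(1-1/s)_+$,
\[
\frac{sG'(s)}{G(s)}=(1+\alpha)\frac{1-t^\alpha}{1-t^{1+\alpha}}.
\]
The last fraction is the slope of the chord of the strictly concave function
$x^{\alpha/(1+\alpha)}$ over $[t^{1+\alpha},1]$.
Hence $sG'(s)/G(s)$ is constant on $(0,1]$ and strictly decreasing on $[1,\infty)$.
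It follows that $U$ is constant on $(0,1]$ and strictly increasing on $[1,\infty)$.
By \eqref{zero}, we may replace $U(s)$ by $U(s)-U(s_0)$ in \eqref{half}.
The integrand is then nonnegative, and positive for large $s$. This proves \eqref{ident}.

\medskip
\textbf{Step 2:} We deduce that, for large $m$,
\begin{equation}\label{lower}
|\vartheta-\vartheta'|\lesssim|f(\vartheta,\alpha)-f(\vartheta',\alpha)|_m,
\qquad\vartheta,\vartheta'\in\Xi,\ \alpha\in\mathcal A.
\end{equation}
Write
$\log f^{(p)}_{j,k}(\vartheta,\alpha)=\beta_p-\kappa\overline y_j-\eta\overline z_k$ with
$\beta_p=\log(\chi\sigma^2\psi_{r/\sqrt p,\alpha}(\theta_2))$, and use primes for
$\vartheta'$. The logarithm is Lipschitz on the range of the entries of $f$.
The Gram matrix of the vectors $(1)$, $(\overline y_j)$, $(\overline z_k)\in\mathbb R^m$
for $\langle\cdot,\cdot\rangle_m$ converges to that of the functions $1,y,z$ for the
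uniform distribution on $[b,1-b]^2$, which is positive definite. Hence
\[
|\beta_1-\beta_1'|+|\beta_2-\beta_2'|+|\kappa-\kappa'|+|\eta-\eta'|
\lesssim|f(\vartheta,\alpha)-f(\vartheta',\alpha)|_m.
\]
Now $\beta_2-\beta_1=\log(F_\alpha(u/2)/F_\alpha(u))$ with $u=r^2/(4\theta_2)$.
By \eqref{ident} and compactness, its derivative in $\theta_2$ is negative and bounded
away from zero. So
$|\theta_2-\theta_2'|\lesssim|\beta_1-\beta_1'|+|\beta_2-\beta_2'|$.
Finally, $\sigma^2=\ee^{\beta_1}/(\chi\psi_{r,\alpha}(\theta_2))$ is a uniformly
Lipschitz function of $(\beta_1,\theta_2)$ on the relevant compact set.
This proves \eqref{lower}.

\medskip
\textbf{Step 3:} We compare $\widehat\vartheta$ with $\vartheta^\circ$.
Put $\Lambda=N^{\widehat\alpha-\alpha^*}$. By Theorem \ref{th3},
\begin{equation}\label{eps}
\Lambda=1+\OO_\PP\Bigl(\frac{\log(N)}N\Bigr),\qquad
\epsilon:=|\vartheta^\circ-\vartheta^*|+|\widehat\alpha-\alpha^*|
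=\OO_\PP\Bigl(\frac{\log(N)}N\Bigr).
\end{equation}
We may therefore work on the event
$\{\vartheta^\circ\in\Xi,\ \widehat\alpha\in\mathcal A\}$, whose probability tends to one.
The residual $\zeta=Y(\widehat\alpha)-f(\vartheta^\circ,\widehat\alpha)$ has the blocks
\[
\zeta^{(p)}=\Lambda\bigl\{p^{\alpha^*-\widehat\alpha}Y^{(p)}(\alpha^*)
-f^{(p)}(\vartheta^*,\widehat\alpha)\bigr\}.
\]
Proposition \ref{prop}, applied to the coordinate vectors, gives
$\EE[(\xi^{(p)}_{j,k})^2]\lesssim m/N^2$, so that $|\xi|_m=\OO_\PP(N^{-1/2})$.
In particular $|Y(\alpha^*)|_m=\OO_\PP(1)$, and Theorem \ref{th3} yields
$|\zeta-\Lambda\xi|_m=\OO_\PP(1/N)$.
Applying the proposition also to the two blocks of each non-random vector
$a_n=\pd_{\vartheta_n}f(\vartheta^*,\alpha^*)$, we get
\begin{equation}\label{res}
|\zeta|_m=\OO_\PP(N^{-1/2}),\qquad
\langle a_n,\zeta\rangle_m=\OO_\PP(1/N),\quad n=1,\dots,4.
\end{equation}

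Let $d=\widehat\vartheta-\vartheta^\circ$ and
$\varphi=f(\widehat\vartheta,\widehat\alpha)-f(\vartheta^\circ,\widehat\alpha)$.
Taylor's formula gives
$|\varphi-\sum_{n=1}^4d_na_n|_m\lesssim|d|(|d|+\epsilon)$.
The inequality $\mathcal K(\widehat\vartheta)\le\mathcal K(\vartheta^\circ)$ reads
$|\zeta-\varphi|_m^2\le|\zeta|_m^2$. Together with \eqref{lower} and \eqref{res}, it gives
\[
|d|^2\lesssim|\varphi|_m^2\le2\langle\varphi,\zeta\rangle_m
\le\OO_\PP(1/N)\,|d|+\OO_\PP(N^{-1/2})\,|d|(|d|+\epsilon).
\]
With probability tending to one, the term $\OO_\PP(N^{-1/2})|d|^2$ can be absorbed in
the left-hand side. Hence $|d|=\OO_\PP(1/N)$ by \eqref{eps}.
This is the second assertion of the theorem, and the first follows from it and
\eqref{eps}. \qed

\end{document}
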